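# Optimal Smoothing of a Nonlinear Penalty Function without Spurious Local Minimizers for Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing methods for the penalty function $[f(x)-c]^k+\rho\sum_{i=1}^m\max\{g_i(x),0\}^k$, $0<k<1$, are usually analyzed through global minimizers but implemented with local solvers. We determine the price of making the two agree when $[f-c]^k$ and the $g_i$ are convex. Fix $R>1/k$, and call a smoothing reliable if all local minimizers are global whenever $\rho$ exceeds $R$ times the least exact penalty parameter. A smoothing with uniform error $\Delta$ and $L$-Lipschitz gradient has the scale-invariant cost $\Delta L^{k/(2-k)}$. Among nondecreasing smooth functions of the constraint violations, the least cost is of order $m$, and the least reliable cost is of order $m\log m$, with an explicit leading constant. Applying one scalar function to each constraint, as is customary, makes the reliable cost asymptotically $m$ times larger. For reliable smoothings from below, the optimal order is $m^{2-k}$, and for large $m$ none of them has the customary form. The smoothings attaining these bounds are explicit.

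## 1. Introduction

This study concerns the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\quad x\in\mathbb R^n,$$

with continuously differentiable data. We write $g=(g_1,\dots,g_m)$ and suppose that the optimal value $f^*$ is attained. Fix $0<k<1$ and a constant $c$ with $f-c>0$ on $\mathbb R^n$. The nonlinear penalty function of Rubinov and Yang [1] is

$$h(x)+\rho\,p(g(x)),\qquad h=[f-c]^k,\qquad p(t)=\sum_{i=1}^m (t_i^+)^k, \tag{1}$$

where $t_i^+=\max\{t_i,0\}$. Its least exact penalty parameter $\rho^*\in[0,\infty]$ is the infimum of the $\rho\ge0$ for which (1) is everywhere at least $h^*=[f^*-c]^k$; see [2,3].

Because $p$ is not differentiable, many smooth substitutes $\Phi$ have been proposed (see, e.g., [4–7]). They lead to the function

$$F_{\Phi,\rho}(x)=h(x)+\rho\,\Phi(g(x)).$$

Yang, Binh, Thang and Hoa [7] take $\Phi(t)=\sum_i q(t_i)$, where

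$$q(\tau)=\frac{\epsilon}{m\rho}\,\phi\Big(\frac{m\rho}{\epsilon}(\tau^+)^k\Big),\qquad 
\phi(v)=\begin{cases}\frac29v^3,&0\le v\le1,\\[2pt] v+\frac13e^{1-v}-\frac{10}9,&v\ge1.\end{cases} \tag{2}$$

They prove that $\Phi$ is continuously differentiable for $k>1/3$ and that it approximates $p$ uniformly from below. Their convergence theorem also needs a global minimizer of each smoothed function, and their algorithm seeks it by the BFGS method, which is local. This suggests a question: *how smooth and how accurate can $\Phi$ be, if local minimization is to be sufficient at least for convex problems?*

The closest earlier results treat the two sides of this question separately. Liu, Wang and Zhao [8] analyzed a smooth penalty algorithm that needs only stationary points. Dolgopolik and Fominyh [9] excluded infeasible stationary points of nonsmooth penalty functions for large parameters, under Lipschitz and uniform descent conditions. On the approximation side, Beck and Teboulle [10] formalized the trade-off between accuracy and smoothness for convex functions. Samakhoana and Grimmer found the optimal smoothings of sublinear functions [11] and proved the near optimality of LogSumExp [12]. Lee and Skipper [13] constructed concave smoothings of roots on the half-line. A monotone convex smoothing creates no nonglobal local minimizers in a convex problem, but no convex function lies within bounded distance of $p$. We know of no earlier determination of the trade-off in this situation.

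We allow $\Phi$ to be any nondecreasing $C^1$ function of the violations $t^+$ that vanishes at $0$ and stays within bounded distance of $p$. We call it *$R$-reliable* if $F_{\Phi,\rho}$ has no nonglobal local minimizer whenever $h$ and the $g_i$ are convex and $\rho>R\rho^*$. Its *cost* is $\Delta L^{k/(2-k)}$, where $\Delta=\sup|\Phi-p|$ and $L$ is the Lipschitz constant of $\nabla\Phi$. Put

$$\sigma_R=\Big(\frac{k}{2R}\Big)^{1/(2-k)},\qquad d=\max_{\tau\ge0}(\tau^k-R\tau^2)=\Big(1-\frac k2\Big)\sigma_R^k,\qquad C_R=\frac{d}{kR}. \tag{3}$$

The maximum in (3) is attained at $\sigma_R$. Table 1 summarizes the answer.

**Table 1.** Infimum of the cost for fixed $0<k<1$ and $R>1/k$, as $m\to\infty$.

| Requirement | Separable $\Phi=\sum_i q(t_i)$ | Arbitrary $\Phi$ |
|---|---|---|
| None | $\Theta(m)$ | $\Theta(m)$ |
| $R$-reliable | $\sim(1-k)C_R\,m^2\log m$ | $\sim(1-k)C_R\,m\log m$ |
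| $R$-reliable and $\Phi\le p$ | impossible | $\Theta(m^{2-k})$ |

Section 2 characterizes reliability and proves these results. Section 3 gives an algorithm and extends the guarantee for our nonseparable smoothings to convex $f$ bounded below, with $-c$ large, where $h$ need not be convex. Section 4 contains two examples, and Section 5 concludes.

## 2. Optimal Smoothing of Nonlinear Penalty Functions

We first characterize the reliable smoothings, then derive lower bounds, and finally construct smoothings that attain them. Norms are Euclidean, $e_i$ is a coordinate vector, and $\mathbf 1=(1,\dots,1)$. For a differentiable function $\Psi$ we write $E_\Psi(t)=\langle\nabla\Psi(t),t\rangle$.

**Definition 1.** A *smoothing* is a $C^1$ function $\Phi:\mathbb R^m\to\mathbb R$, nondecreasing in each variable, such that $\Phi(0)=0$, $\Phi(t)=\Phi(t^+)$, and $\Phi-p$ is bounded. We set

$$\Delta^+=\sup(\Phi-p),\qquad \Delta^-=\sup(p-\Phi),\qquad \Delta=\max\{\Delta^+,\Delta^-\},\qquad \operatorname{cost}(\Phi)=\Delta L^{k/(2-k)},$$

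where $L\in(0,\infty]$ is the Lipschitz constant of $\nabla\Phi$. A smoothing is *separable* if $\Phi(t)=\sum_iq(t_i)$ for a single function $q$.

**Definition 2.** A smoothing is *$R$-reliable* if, for every problem $(P)$ with $h,g_1,\dots,g_m$ convex and every $\rho>R\rho^*$, each local minimizer of $F_{\Phi,\rho}$ is global.

The rescaling $\Phi_\delta(t)=\delta^k\Phi(t/\delta)$ multiplies $\Delta^\pm$ by $\delta^k$ and $L$ by $\delta^{k-2}$. It therefore preserves the cost, and a smoothing of finite cost can be normalized to $L=1$. Every smoothing satisfies $\nabla\Phi(t)=\nabla\Phi(t^+)\ge0$, and $\partial_i\Phi(t)=0$ when $t_i\le0$. Hence

$$L\le1\quad\Longrightarrow\quad \partial_i\Phi(t)\le t_i^+\ \text{ and }\ \Phi(t)\le\tfrac12\|t^+\|^2. \tag{4}$$

Let $Q(t)=\sum_iq_0(t_i)$, where $q_0=0$ on $(-\infty,0]$ and $q_0'(\tau)=\min\{\tau,k\tau^{k-1}\}$ for $\tau>0$.

**Lemma 1.** *The least cost of a smoothing is $(1-k/2)k^{k/(2-k)}m$, and $Q$ attains it. Moreover, for $R>1/k$ and $t\ge0$,*

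$$p-m\le Q\le p,\qquad RE_Q\ge p-md,\qquad E_Q\ge k(p-m). \tag{5}$$

**Proof.** If $L=1$, then (4) at $t=\tau\mathbf 1$ gives $\Delta\ge m(\tau^k-\tau^2/2)$. At $\tau_0=k^{1/(2-k)}$ this is the stated value. The function $\tau^k-q_0(\tau)$ equals $\tau^k-\tau^2/2$ and increases on $[0,\tau_0]$, and is constant afterwards. Also $-(1-k)\le q_0''\le1$ almost everywhere. This proves the optimality of $Q$ and the first part of (5). The other parts follow from $\tau q_0'(\tau)=\min\{\tau^2,k\tau^k\}$ and (3). ☐

We shall use the standard quadratic smoothing of the minimum (cf. Zang [14]):

$$\mu_w(a,b)=\min\{a,b\}-\frac{\big((w-|a-b|)^+\big)^2}{4w},\qquad w>0.$$

It is concave and $C^1$, and its partial derivatives are nonnegative with sum $1$. It lies between $\min\{a,b\}-w/4$ and $\min\{a,b\}$, and equals the minimum when $|a-b|\ge w$.

**Theorem 1.** *For a smoothing $\Phi$ and $R>0$, the following are equivalent.*

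(i) *$\Phi$ is $R$-reliable.*

(ii) *For every problem and parameter in Definition 2, each stationary point of $F_{\Phi,\rho}$ is a global minimizer.*

(iii) *For all $t,s\ge0$ with $RE_\Phi(t)<p(t)$,*

$$\Phi(s)\ge\Phi(t)-E_\Phi(t)+\min\{\langle\nabla\Phi(t),s\rangle,\ p(s)/R\}. \tag{6}$$

*In particular, rescaling preserves $R$-reliability.*

**Proof.** Clearly (ii) implies (i), and (iii) is invariant under rescaling.

(iii)⇒(ii). Let $x$ be stationary, $t=g(x)^+$ and $\lambda=\nabla\Phi(t)$. Then $x$ minimizes the convex function $h+\rho\langle\lambda,g\rangle$, and $\langle\lambda,g(x)\rangle=E_\Phi(t)$. Take any $x'$ and put $s=g(x')^+$. Comparing $x$ with $x'$ and with an optimal solution of $(P)$ gives

$$h(x)+\rho E_\Phi(t)\le h(x')+\rho\langle\lambda,s\rangle,\qquad h(x)+\rho E_\Phi(t)\le h^*\le h(x')+\rho^*p(s).$$

The second inequality with $x'=x$ shows that $t=0$ or $RE_\Phi(t)<p(t)$. Thus (6) holds, since for $t=0$ it just says $\Phi(s)\ge0$. Consequently

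$$h(x)-h(x')\le\rho\big[\min\{\langle\lambda,s\rangle,p(s)/R\}-E_\Phi(t)\big]\le\rho[\Phi(s)-\Phi(t)].$$

(i)⇒(iii). Suppose that $t,s$ violate (iii), and let $\lambda=\nabla\Phi(t)$. For $\xi>0$ put

$$\pi(\tau)=\int_0^\tau\min\{1/\xi,(kv^{k-1}-\xi)^+\}\,dv,$$

with integrand $1/\xi$ for $v\le0$. This function is concave, $C^1$, bounded above, and at most $(\tau^+)^k$. For $\tau\ge0$ it tends to $\tau^k$ as $\xi\to0$. We can therefore choose $R'>R$ and $\xi,\eta>0$ such that $G_2(x)=\sum_i\pi(x_i)/R'$ satisfies

$$G_2(t)\ge E_\Phi(t)+4\eta,\qquad \Phi(s)-\min\{\langle\lambda,s\rangle,G_2(s)\}\le\Phi(t)-E_\Phi(t)-4\eta. \tag{7}$$

Let $\kappa=\eta/(1+\|t\|+\|s-t\|)$. Choose a closed ball $V$ with center $t$ and radius $r\le1$ on which

$$G_2(x)\ge\langle\lambda,x\rangle+3\eta,\qquad |\Phi(x)-\Phi(t)-\langle\lambda,x-t\rangle|\le\tfrac\kappa2\|x-t\|.$$

Define

$$G_1(x)=\langle\lambda,x\rangle+2\eta-\kappa\sqrt{\|x-t\|^2+r^2/16},\qquad G=\mu_\eta(G_1,G_2).$$

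Then $G$ is concave, $C^1$, bounded above, and at most $p/R'$. Since $G_1(0)\ge\eta$ and $G_2(0)=0$, we have $G(0)=0$.

Take $n=m$, $g_i(x)=x_i$, $h=1+\sup G-G$ and $f=c+h^{1/k}$. Both $h$ and $f$ are convex, the origin is optimal, and $\rho^*\le1/R'$. So $\rho=1$ exceeds $R\rho^*$, and $F_{\Phi,1}$ differs from $\Psi=\Phi-G$ by a constant.

Put $v_0=\Phi(t)-E_\Phi(t)-2\eta$. On $V$ we have $G=G_1$, whence

$$\Psi(t)=v_0+\kappa r/4,\qquad \Psi(x)\ge v_0+\tfrac\kappa2\|x-t\|\quad(x\in V).$$

Thus $\Psi$ has a local minimizer in the interior of $V$, with value at least $v_0$. On the other hand, $G_1(s)\ge\langle\lambda,s\rangle$ and (7) give $\Psi(s)\le v_0-2\eta+\eta/4<v_0$. This contradicts (i). ☐

**Remark 1.** The implication (iii)⇒(ii) uses only that $h$ is convex and $C^1$. All results of this section therefore also apply to the ordinary lower-order penalty function $f+\rho p(g)$ of a convex program.

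**Remark 2.** No smoothing is $R$-reliable for $R<1/k$. Indeed, take $k<k'<\min\{1,1/R\}$. Since $\Phi-p$ is bounded, there are arbitrarily large $\tau$ with $E_\Phi(\tau e_1)<k'\tau^k$. For these $\tau$, (6) with $s=0$ would give $\Phi(\tau e_1)<k'\tau^k$, which contradicts that boundedness.

**Lemma 2.** *Let $\Phi$ be a smoothing, and let $A$ be a convex $C^1$ function with $A(0)=0$. Suppose that at every $t\ge0$ either $\Phi$ and $A$ have the same value and gradient, or $RE_\Phi(t)\ge p(t)$. Then $\Phi$ is $R$-reliable.*

**Proof.** Let $t,s$ be as in Theorem 1(iii), so that the first alternative holds at $t$. Let $\tau$ be the largest number in $[0,1]$ with $\Phi(\tau s)=A(\tau s)$. For $\tau<v\le1$, the second alternative gives $\frac{d}{dv}\Phi(vs)\ge v^{k-1}p(s)/R\ge p(s)/R$. By the convexity of $A$,

$$\Phi(s)\ge A(\tau s)+(1-\tau)\frac{p(s)}R\ge\Phi(t)-E_\Phi(t)+\tau\langle\nabla\Phi(t),s\rangle+(1-\tau)\frac{p(s)}R.$$

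This implies (6). ☐

The next lemma is the source of the lower bounds. If many constraints are slightly violated, reliability forces logarithmic growth in one of the remaining coordinates.

**Lemma 3.** *Let $\Phi$ be $R$-reliable, $1\le l<m$ and $0<\gamma<1$. Let $\sigma>0$ and $\beta\ge0$ be such that $\partial_j\Phi(t)\le\beta$ whenever $t_j=\sigma$, and assume that*

$$\theta=(m-l)(\sigma^k/R-\sigma\beta)>0.$$

*Put $\varphi(y)=\Phi(y,\sigma\mathbf 1)$ for $y\in\mathbb R^l$. Then there are $b>0$ and $i\le l$ such that*

$$E_\varphi(b\mathbf 1)=\gamma\theta,\qquad \varphi(b\mathbf 1)\le\varphi(0)+\gamma\theta, \tag{8}$$

$$\varphi(\tau e_i)\ge\varphi(0)+(1-\gamma)\theta\log\frac{\gamma\tau}{lb}\qquad\text{for all }\tau>0. \tag{9}$$

**Proof.** Let $y,z\ge0$ with $E_\varphi(y)<\theta$. Put $t=(y,\sigma\mathbf 1)$, $s=(z,\sigma\mathbf 1)$ and $J=\sigma\sum_{j>l}\partial_j\Phi(t)$. Then $E_\Phi(t)=E_\varphi(y)+J$, and both $p(t)/R$ and $p(s)/R$ are at least $\theta+J$. Hence (6) applies and yields

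$$\varphi(z)\ge\varphi(y)-E_\varphi(y)+\min\{\langle\nabla\varphi(y),z\rangle,\theta\}. \tag{10}$$

If also $E_\varphi(z)<\theta$, we add (10) to the same inequality with $y$ and $z$ exchanged, and discard a nonnegative term. This gives

$$E_\varphi(y)+E_\varphi(z)\ge\min\{\langle\nabla\varphi(y),z\rangle,\theta\}. \tag{11}$$

Inequality (11) is trivial if either term on its left is at least $\theta$, so it holds for all $y,z\ge0$.

With $z=0$, (10) shows that $\varphi(y)\le\varphi(0)+E_\varphi(y)$ whenever $E_\varphi(y)<\theta$. Since $\varphi$ is unbounded on the ray through $\mathbf 1$, the function $E_\varphi$ reaches $\theta$ on this ray. By continuity it equals $\gamma\theta$ at some point $b\mathbf 1$, and (8) follows.

Choose $i$ with $\partial_i\varphi(b\mathbf 1)\ge\gamma\theta/(lb)$. For $\tau\ge lb/\gamma$, (11) with $y=b\mathbf 1$ and $z=\tau e_i$ gives $\tau\,\partial_i\varphi(\tau e_i)\ge(1-\gamma)\theta$. Integration proves (9) for these $\tau$. For smaller $\tau$ the logarithm is negative, and (9) follows from monotonicity. ☐

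**Theorem 2.** *Let $R\ge1$, $m\ge2$, and let $\Phi$ be an $R$-reliable smoothing.*

(i) *If $L\le1$, then for all integers $1\le l<m$ and all $0<\gamma<1$,*

$$\Delta^++2m\ \ge\ (1-\gamma)(m-l)\,C_R\log\frac{\gamma^k\,m\,l^{1-k}}{\Delta^-}. \tag{12}$$

(ii) *If $\Phi$ is separable and*

$$H=\frac{(1-1/m)^2}{kR}\log\frac{m^{1-k}}3-1>0,$$

*then $\Delta^+>0$. If in addition $L\le1$, then $\Delta^+\ge dHm^2$.*

**Proof.** (i) By (4), Lemma 3 applies with $\sigma=\beta=\sigma_R<1$ and $\theta=(m-l)d/R$. From (4) and (8),

$$\varphi(b\mathbf 1)\le(m-l)\sigma^2+\theta\le(m-l)\sigma^k.$$

Since $p(b\mathbf 1,\sigma\mathbf 1)=lb^k+(m-l)\sigma^k$, it follows that $lb^k\le\Delta^-$. Now take $\tau=m^{1/k}$ in (9). The left side is at most $2m+\Delta^+$, while $\varphi(0)\ge0$ and

$$\Big(\frac{\gamma\tau}{lb}\Big)^k\ge\frac{\gamma^k\,m\,l^{1-k}}{\Delta^-}.$$

This proves (12).

(ii) Write $\Phi=\sum_iq(t_i)$ and $D(\tau)=\tau^k-R\tau q'(\tau)$. This function is positive for small $\tau>0$. Let $M=\min\{\sup D,\Delta\}$, and choose $\sigma$ with $D(\sigma)\ge M/2>0$. If $L\le1$, then $D(\sigma_R)\ge d$ by (4), so we may also require $D(\sigma)\ge d$.

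Apply Lemma 3 with $l=1$, $\gamma=1/m$, $\beta=q'(\sigma)$ and $\theta=(m-1)D(\sigma)/R$. By (8), $Rbq'(b)\le D(\sigma)$ and $q(b)\le D(\sigma)$. Therefore

$$b^k\le\min\{D(b),\Delta\}+D(\sigma)\le3D(\sigma).$$

At $\tau=(mD(\sigma))^{1/k}$, inequality (9) now gives $q(\tau)-\tau^k\ge mD(\sigma)H$. Evaluating $\Phi-p$ at $\tau\mathbf 1$ proves both claims. ☐

We now construct matching smoothings. Let $R>1/k$, and put

$$K=\frac{2R}{Rk-1},\qquad T=(Km)^{1/k},\qquad W=\frac mk,\qquad N(t)=\sum_{i=1}^m\psi(t_i),$$

where $\psi(0)=0$ and $\psi'(\tau)=\min\{\tau^+,1\}$. Thus $N$ is the convex linear–quadratic penalty of Pinar and Zenios [15]. For a parameter $Z\in[m,2T]$, define

$$U=m^{1-k}Z^k,\qquad u(t)=\Big(\frac{N(t)}Z-1\Big)^+,\qquad A(t)=U\,u(t)^2,\qquad B_0=(Km-Z^k)^+,$$

and, where $N(t)\ge Z$,

$$B(t)=Q(t)+B_0+\frac{md}{R}\int_Z^{N(t)}\min\Big\{1,\Big(2-\frac vT\Big)^+\Big\}\frac{dv}{v}.$$

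The new smoothing is

$$\Phi^Z(t)=\begin{cases}0,&N(t)\le Z,\\ \mu_W(A(t),B(t)),&N(t)>Z.\end{cases} \tag{13}$$

It starts as a convex function of the total violation. It turns nonconvex only where its radial derivative is large enough to exclude stationary points.

**Theorem 3.** *Let $R>1/k$.*

(i) *For $m\le Z\le2T$, the function $\Phi^Z$ is an $R$-reliable smoothing with*

$$\Delta^-=O(U),\qquad \Delta^+\le kC_R\,m\log\frac{2T}Z+B_0,\qquad L\le1+O\big((m/Z)^{1-k}\big).$$

*The implied constants depend only on $k$ and an upper bound for $K$.*

(ii) *Let $q=0$ on $(-\infty,0]$ and, for $\tau>0$,*

$$q'(\tau)=\min\{\psi'(\tau),\omega(\tau)\},\qquad \omega(\tau)=\max\Big\{k\tau^{k-1},\frac{\tau^k+md}{R\tau}\Big\}.$$

*Then $\sum_iq(t_i)$ is an $R$-reliable smoothing with $L\le1$. For fixed $k$ and $R$, it satisfies $\Delta\le(1-k)C_Rm^2\log m+O(m^2)$.*

**Proof.** (i) Write $\Phi=\Phi^Z$ and let $t\ge0$. The classical inequalities $\|t\|_1^k\le p(t)\le m^{1-k}\|t\|_1^k$ and the convexity of $N$ give

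$$N^k\le p\le m^{1-k}(N+m)^k\le U(u+2),\qquad E_N\ge N,\qquad E_A\ge2A. \tag{14}$$

*Reliability.* Suppose that $N\ge Z$. Then $p+B_0\ge Km$. Since $K(1-1/R)\ge2/k\ge1+1/k$, we obtain from (5)

$$B-W\ge p+B_0-(1+1/k)m\ge(p+B_0)/R\ge p/R>0. \tag{15}$$

In particular, $\Phi=A$ near the set $\{N=Z\}$. Hence $\Phi$ is $C^1$, and its gradient is nonnegative and locally Lipschitz.

If $Z\le N\le T$, then (5) and (14) give $RE_B\ge RE_Q+md\ge p$. If $N\ge\max\{Z,T\}$, then $p\ge Km$, and $RE_B\ge Rk(p-m)\ge p$.

Where $N\le Z$ or $A\le B-W$, the functions $\Phi$ and $A$ have the same value and gradient. At any other point, (14) and (15) give $E_A\ge p/R$. There $E_\Phi$ is a convex combination of $E_A$ and $E_B$, and $\Phi\ge\mu_W(B-W,B)=B-W$. We have shown that at every $t\ge0$,

$$(\Phi,\nabla\Phi)=(A,\nabla A)\qquad\text{or}\qquad\min\{\Phi,E_\Phi\}\ge p/R. \tag{16}$$

Together with the error bounds below, Lemma 2 proves reliability.

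*Error.* By (14), $p-A\le U(u+2-u^2)\le9U/4$. Where $N\ge Z$, we also have $p-B\le m\le U$. Thus $\Delta^-\le9U/4+W/4=O(U)$. The bound on $\Delta^+$ follows from $\Phi\le B$ and $Q\le p$, because the integral in $B$ is at most $\log(2T/Z)$.

*Smoothness.* Let $\zeta=U/Z=(m/Z)^{1-k}$, so that $m/Z\le\zeta\le1$. Almost everywhere on $\{N>Z\}$,

$$\nabla^2\Phi=\alpha\nabla^2A+(1-\alpha)\nabla^2B-\chi\,(\nabla A-\nabla B)(\nabla A-\nabla B)^{\mathsf T}, \tag{17}$$

where $0\le\alpha\le1$ and $0\le\chi\le k/(2m)$. Both $\alpha$ and $\chi$ vanish when $A>B+W$.

When $A\le B+W$, the bounds $md/R\le m\le U$ and $\log(1+u)\le u$ give $u^2\le2u+2+K+1/k$, so $u=O(1)$. Since $\|\nabla N\|\le\sqrt m$ and $\|\nabla^2N\|\le1$, at such points

$$\|\nabla A\|\le2\zeta u\sqrt m=O(\zeta\sqrt m),\qquad \|\nabla^2A\|\le2\zeta m/Z+2\zeta u=O(\zeta).$$

The integrand in $B$ is at most $1/v$, and its derivative is at most $2/v^2$ in absolute value. Hence, on $\{N>Z\}$,

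$$\|\nabla(B-Q)\|\le\zeta\sqrt m,\qquad\|\nabla^2(B-Q)\|\le3\zeta.$$

Finally, $\|\nabla Q\|\le\sqrt m$, and the eigenvalues of $\nabla^2Q$ lie in $[k-1,1]$. The eigenvalues of (17) therefore lie between $k/2-1-O(\zeta)$ and $1+O(\zeta)$. This proves the bound on $L$.

(ii) The function $\omega$ decreases strictly from $\infty$ to $0$, so it crosses $\psi'$ at a unique point $\tau_1$. If all $t_i\le\tau_1$, then $\Phi=\sum_iq(t_i)$ and $N$ have the same value and gradient at $t$. Furthermore, $R\tau q'(\tau)\ge\tau^k-d$ for all $\tau\ge0$, and $R\tau q'(\tau)\ge\tau^k+md$ for $\tau\ge\tau_1$. So $RE_\Phi\ge p$ at all other $t\ge0$, and the hypothesis of Lemma 2 holds with $A=N$.

For almost all $\tau>\tau_1$ we have $|\omega'(\tau)|\le\omega(\tau)/\tau\le1$, which gives $L\le1$. Since $q'\ge q_0'$, we have $q(\tau)\ge\tau^k-1$. In the other direction,

$$q'(\tau)-k\tau^{k-1}\le\min\{1,md/(R\tau)\},$$

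and the left side is nonpositive once $\tau^k\ge md/(Rk-1)$. Integration yields

$$q(\tau)-\tau^k\le\frac{md}R\Big(\frac1k-1\Big)\log m+O(m).$$

Summing over the $m$ coordinates proves the bound on $\Delta$. ☐

We can now prove the main result.

**Theorem 4.** *Fix $0<k<1$ and $R>1/k$, and let $m\to\infty$. All infima below are taken over $R$-reliable smoothings.*

(i) *The infimum of the cost is $(1-k+o(1))\,C_R\,m\log m$.*

(ii) *Under the restriction $\Phi\le p$, it is $\Theta(m^{2-k})$.*

(iii) *Among separable smoothings, it is $(1-k+o(1))\,C_R\,m^2\log m$. For large $m$, no separable smoothing with $\Phi\le p$ is $R$-reliable.*

(iv) *For fixed $0<\alpha<1-k$, the infimum of $\Delta^+$ subject to $L\le1$ and $\Delta^-\le m^{1+\alpha}$ is $(1-k-\alpha+o(1))\,C_R\,m\log m$.*

**Proof.** For the lower bounds we may assume $L\le1$. Taking $\gamma=1/\log m$ and $l=\lceil m/\log m\rceil$ in (12) gives

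$$\Delta^++2m\ge(1-o(1))\,C_R\,m\Big(\log\frac{m^{2-k}}{\Delta^-}-O(\log\log m)\Big).$$

This proves the lower bound in (iv). It also proves that in (i), where we may assume $\Delta^-\le m\log^2m$. For (ii), take $\gamma=1/2$, $l=\lfloor m/2\rfloor$ and $\Delta^+=0$ in (12) to obtain

$$\Delta^-\ge2^{-k}e^{-8/C_R}\,m\lfloor m/2\rfloor^{1-k}.$$

For the upper bounds, Theorem 3(i) gives $\Delta^+\le C_Rm\log(m^{2-k}/U)+O(m)$. Choose $Z$ so that $U=m\sqrt{\log m}$ in (i), and $U=m^{1+\alpha}/\log m$ in (iv). In both cases $L\le1+o(1)$, so rescaling to $L\le1$ increases the errors by a factor of at most $1+o(1)$. In (ii), choose $Z=2T$. Then $\Delta^+=0$, $L=O(1)$ and $U=2^kKm^{2-k}$.

Part (iii) follows from Theorems 2(ii) and 3(ii). ☐

The logarithm can be removed by letting $R$ grow slowly, and the necessary growth is determined as well.

**Corollary 1.** *Fix $0<k<1$ and numbers $R_m\ge1$. There are $R_m$-reliable smoothings of cost $O(m)$ for all large $m$ if and only if $\liminf R_m/(\log m)^{1-k/2}>0$.*

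**Proof.** Since $C_R$ is a constant multiple of $R^{-2/(2-k)}$, the condition means $C_{R_m}\log m=O(1)$. It is necessary by (12) with $\gamma=1/2$ and $l=\lfloor m/2\rfloor$. If it holds, then $K$ is bounded for large $m$, and Theorem 3(i) with $Z=m$ gives cost $O(m)$. ☐

## 3. Algorithm

We insert (13) into the continuation scheme of [7], and ask only for stationary points of the subproblems. Such points exist, for example, when $f$ is coercive.

**Algorithm 1.**

*Step 1.* Choose $R>1/k$, $Z\in[m,2T]$, a point $x_0$, numbers $\epsilon_1,\rho_1>0$, factors $0<\gamma<1<\beta$, and a feasibility tolerance. Set $j=1$.

*Step 2.* Let $\Phi_j$ be the rescaling of $\Phi^Z$ with error $\Delta=\epsilon_j/\rho_j$. Starting from $x_{j-1}$, find a stationary point $x_j$ of $F_{\Phi_j,\rho_j}$.

*Step 3.* Stop if $\max_ig_i(x_j)$ is within the tolerance. Otherwise set $\rho_{j+1}=\beta\rho_j$ and $\epsilon_{j+1}=\gamma\epsilon_j$, increase $j$, and return to Step 2.

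Convexity of $f$ does not imply convexity of $[f-c]^k$. The next theorem covers this case by using the convexity of $\sqrt A$. Its condition on $c$ holds whenever $f$ is bounded below and $-c$ is large enough.

**Theorem 5.** *Suppose that $f$ and the $g_i$ are convex, that $\rho^*<\infty$, and that $f-c\ge a(f^*-c)$ on $\mathbb R^n$ for some $a\in[2/3,1]$. If $\rho_j>a^{k-1}R\rho^*$, then $x_j$ is a global minimizer of $F_{\Phi_j,\rho_j}$, and*

$$f(x_j)\le f^*,\qquad p(g(x_j))\le\frac{\epsilon_j}{\rho_j-\rho^*}. \tag{18}$$

*If the algorithm generates an infinite sequence, each of its limit points solves $(P)$.*

**Proof.** We omit the index $j$, write $F=F_{\Phi,\rho}$, and rescale $A$ together with $\Phi$, so that (16) still holds. Put $y=f-c$, $y^*=f^*-c$ and $t=g(x)^+$.

By stationarity, $x$ minimizes the convex function $ky(x)^{k-1}f+\rho\langle\nabla\Phi(t),g\rangle$. Comparison with an optimal solution gives $\rho E_\Phi(t)\le ky(x)^{k-1}(y^*-y(x))$. Hence $f(x)\le f^*$, and the concavity of $\tau^k$ yields

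$$\rho E_\Phi(t)\le a^{k-1}(h^*-h(x))\le a^{k-1}\rho^*p(t).$$

Thus $t=0$ or $RE_\Phi(t)<p(t)$, and in both cases the first alternative of (16) holds at $t$. Since $E_A\ge2A$ and $a^{k-1}<2$, we obtain $C:=F(x)\le h^*$. Therefore

$$\rho p(t)-\epsilon\le\rho\Phi(t)\le h^*-h(x)\le\rho^*p(t),$$

which proves (18).

Suppose that $F(x')<C$ for some $x'$. The second alternative of (16) at $g(x')^+$ would imply $F(x')\ge h^*$, so the first holds there too. At both $x$ and $x'$ we thus have $F=y^k+w^2$, where $w=\sqrt{\rho A(g)}$ is a convex function. At both points,

$$w^2\le C-a^kh^*\le(1-a^k)C\le kC\log(3/2)<\frac{kC}{2-k}.$$

The function $Y(v)=(C-v^2)^{1/k}$ is concave for $v^2\le kC/(2-k)$, because $Y''(v)$ has the sign of $(2/k-1)v^2-C$.

If $w(x)=0$, then $\nabla f(x)=0$. So $x$ minimizes both terms of $F$, a contradiction. If $w(x)>0$, stationarity says that $\nabla f(x)=Y'(w(x))\nabla w(x)$, where $Y'(w(x))<0$. The convexity of $f$ and $w$, and the identity $y(x)=Y(w(x))$, then give

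$$y(x')\ge y(x)+Y'(w(x))\,(w(x')-w(x))\ge Y(w(x')).$$

Hence $F(x')\ge C$, again a contradiction. So $x$ is a global minimizer.

Finally, $\rho_j\to\infty$ and $\epsilon_j\to0$, so the statement on limit points follows from (18). ☐

## 4. Examples

Both examples are worked out analytically.

**Example 1.** For $1/3<k<1$, formula (2) defines a separable smoothing with $\Phi\le p$ ([7], Lemmas 1 and 2). By Theorem 4(iii), it is not $R$-reliable for any fixed $R$ once $m$ is large. Criterion (6) also detects this at moderate sizes.

Take $k=2/3$ and $m=101$, and rescale so that $\epsilon=m\rho$. Then $q(\tau)=2\tau^2/9$ on $[0,1]$. At $t=(1,\frac18,\dots,\frac18)$ we have $p(t)=26$ and $E_\Phi(t)=41/36$, so $22E_\Phi(t)<p(t)$. This inequality persists when $t_1$ is increased slightly. For $\tau>1$ and $v=\tau^{2/3}$,

$$q''(\tau)=\tfrac2{27}\,\tau^{-4/3}\big[(2v+1)e^{1-v}-3\big]<0.$$

For $s$ near $t$, criterion (6) with $R=22$ requires $\Phi$ to lie above its tangent plane at $t$, and this fails in the first coordinate. The proof of Theorem 1 therefore produces a convex program with constraints $x_i\le0$ whose smoothed penalty function has a nonglobal local minimizer at some $\rho>22\rho^*$. For the same $k$, construction (13) gives an $R$-reliable smoothing for every $R>3/2$ and every $m$.

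**Example 2.** At error $\Delta=1$, the Lipschitz constant is $L=\operatorname{cost}(\Phi)^{(2-k)/k}$. Table 2 gives its optimal order for two common exponents.

**Table 2.** Optimal order of $L$ at $\Delta=1$, for fixed $R>1/k$.

| Class of smoothings | $k=1/2$ | $k=2/3$ |
|---|---|---|
| All | $m^3$ | $m^2$ |
| $R$-reliable | $m^3\log^3m$ | $m^2\log^2m$ |
| $R$-reliable, $\Phi\le p$ | $m^{9/2}$ | $m^{8/3}$ |
| $R$-reliable, separable | $m^6\log^3m$ | $m^4\log^2m$ |

For $k=2/3$ and $R=3$, formula (3) gives $d=2/9$ and $C_R=1/9$. The optimal $L$ of a reliable smoothing is then asymptotic to $(m\log m)^2/729$. For separable smoothings it is asymptotically $m^2$ times larger.

## 5. Conclusions

For problems with $[f-c]^k$ and the $g_i$ convex, we have characterized the smoothings in Definition 1 for which local minimization is sufficient above $R$ times the least exact penalty parameter. For fixed $R>1/k$, this property raises the optimal cost only by a factor of order $\log m$. Two customary design choices are much more expensive. Smoothing each constraint separately costs a further factor $m$, and approximating from below costs a further factor of order $m^{1-k}/\log m$. For large $m$, the two choices together are incompatible with reliability.

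These are worst-case results, and we make no claim about numerical performance. The borderline value $R=1/k$, the leading constant for smoothings from below, and smoothings that also depend on satisfied constraints remain open.
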